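# Sharp Minimax Rates for Mean Operators from Ill-Conditioned Label Proportions

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose we observe several unlabeled sets of size $m$ with known label proportions. The estimator of Quadrianto et al. (2008) recovers the mean operator with error $O(1/(s\sqrt m))$, where $s$ is the smallest singular value of the matrix of proportions. We determine how far this can be improved when the labels follow a Gaussian kernel exponential family of bounded norm, and the observations have a density bounded below on $[-1,1]^d$. For three or more sets with generic proportions, and any fixed number of classes, the minimax error has order

$$\min\left\{\frac1{s\sqrt m},\ \left(\frac{(\log\log m)^3}{\log m}\right)^{(d+2)/4}\right\}.$$

This includes $s=0$, and the lower bound does not need genericity. For Laplace and Matérn kernels the second term is a constant. The upper bound rests on a quantitative form of Borel's theorem on sums of exponentials.

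## 1 Introduction

Imagine a retailer who sorts customers into ten segments and knows the share of each segment in three stores. Every store supplies one linear equation for the ten class means, so seven equations are missing. Surveying more stores helps little if their clientele is similar, since the system is then nearly singular.

Quadrianto et al. (2008) solve such a system to obtain the mean operator, and then use it to fit a kernel exponential family. They require at least as many sets as classes, and they report that accuracy suffers when the system is ill conditioned. Their first step, however, does not use the model fitted in the second. Could an estimator that does use it escape the dependence on the conditioning?

We answer this question up to constant factors for generic proportions. For Laplace and Matérn kernels nothing can be gained. For the Gaussian kernel, three generic sets allow consistent estimation with any number of classes. Yet the worst-case gain begins only when the error of linear inversion exceeds a logarithmic threshold, which we compute.

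**Problem Formulation** There are $K\ge2$ classes with densities $p(x|y)$ on $\mathcal X=[-1,1]^d$. Densities and integrals on $\mathcal X$ refer to the uniform distribution. We observe independent sets $X_1,\dots,X_n$. Each consists of $m$ independent draws from the distribution $P_i$ with density $\sum_y\pi_{iy}p(x|y)$, where $\pi$ is known.

The test set is counted as $X_1$, and we assume $p(y):=\pi_{1y}\ge p_0>0$. For a kernel with feature map $\psi$, the goal is to estimate the mean operator

$$\mu_{xy}=\sum_y p(y)\,e_y\otimes\mathbf E[\psi(x)\mid y],$$

where $e_y$ is the $y$-th unit vector. Its empirical version on the test set differs from it by $O(m^{-1/2})$ in expectation.

*Table 1. Notation*

| Symbol | Meaning |
|---|---|
| $\pi_y$, $\pi_U$ | column $y$ of $\pi$; the sum $\sum_{y\in U}\pi_y$ |
| $s$ | $\min_{\lVert v\rVert=1}\lVert\pi v\rVert$, which is $0$ if $n<K$ |
| $v\wedge v'$ | the array of minors $v_iv'_j-v_jv'_i$ |
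| $M_r(h)$ | maximum modulus of $h$ on the complex disc of radius $r$ about $0$ |
| $c$, $C$ | positive constants, independent of $m$, which may change between uses |

## 2 Mean Operators

### 2.1 Exponential Families

Let $k(x,x')=\int e^{i\langle\omega,x-x'\rangle}\hat k(\omega)\,d\omega$ be a real kernel on $\mathbb R^d$ with $k(x,x)=1$, and let $\mathcal H$ be its reproducing kernel Hilbert space. Fix $B>0$. The model $\mathcal M$ consists of all families

$$p(x|y)=\nu(x)e^{\bar f_y(x)},\qquad \bar f_y=f_y-\log\int_{\mathcal X}\nu e^{f_y},\qquad \|f_y\|_{\mathcal H}\le B, \tag{1}$$

where $\nu\ge1/2$ is an unknown density, with no smoothness assumed. Thus $p(y|x)\propto p(y)e^{\bar f_y(x)}$ is a conditional exponential family with offsets. Note that $|\bar f_y|\le2B$ on $\mathbb R^d$.

We call $k$ *smooth of order* $\gamma>1$ if

$$ce^{-C|\omega|^\gamma}\le\hat k(\omega)\le Ce^{-c|\omega|^\gamma}.$$

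For such kernels set

$$\sigma=\frac\gamma{\gamma-1},\qquad R_m=\Big(\frac{\log m}{\log\log m}\Big)^{1/\sigma},\qquad \epsilon_m=\Big(\frac{\log R_m}{R_m}\Big)^{1+d/2}.$$

The Gaussian kernel has $\gamma=\sigma=2$, which gives the rate in the abstract.

We call $k$ *rough* if $\hat k(\omega)\ge ce^{-C|\omega|}$, and then set $\gamma=1$ and $\epsilon_m=1$. Laplace and Matérn kernels are rough.

The squared norm in $\mathcal H$ is a constant multiple of $\int|\hat h|^2/\hat k$. In both cases, therefore,

$$\|h\|_{\mathcal H}\le Ce^{CW^\gamma}\|h\|_{L^2(\mathbb R^d)}\quad\text{if }\operatorname{supp}\hat h\subseteq[-W,W]^d. \tag{2}$$

For smooth kernels, Cauchy–Schwarz and Plancherel show that every $h\in\mathcal H$ extends to an entire function on $\mathbb C^d$, with

$$|h(z)|\le Ce^{C|\operatorname{Im}z|^\sigma}\|h\|_{\mathcal H},\qquad \|h\|_{L^2(\mathbb R^d)}\le C\|h\|_{\mathcal H}. \tag{3}$$

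### 2.2 Estimating the Mean Operator

When $s>0$, Quadrianto et al. (2008) apply $(\pi^\top\pi)^{-1}\pi^\top$ to the empirical set means. This matrix has norm $1/s$, and each set mean has mean squared error at most $1/m$. Hence

$$\mathbf E\|\hat\mu-\mu_{xy}\|\le\frac{\sqrt n}{s\sqrt m}. \tag{4}$$

For small $s$ we match set means within the model instead, using an auxiliary kernel. For a signed measure $\Delta$ on $\mathcal X$, let $\|\Delta\|_*$ be the norm of its mean embedding in the Sobolev space $H^d(\mathbb R^d)$. This space has a bounded kernel, so the empirical distributions satisfy $\mathbf E\|\hat P_i-P_i\|_*^2\le C/m$. Multiplying by a smooth cutoff shows that

$$\Big|\int\varphi\,d\Delta\Big|\le C\|\varphi\|_{C^d([-2,2]^d)}\|\Delta\|_*. \tag{5}$$

**Algorithm 1**

1. Find $Q\in\mathcal M$ whose set distributions $Q_i$ minimize $\max_i\|Q_i-\hat P_i\|_*$ up to an additive $m^{-1/2}$.
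2. Return the mean operator and the class probabilities $q(y|x)$ of $Q$.

A countable dense set of candidates suffices, so the choice can be made measurable. By the triangle and Markov inequalities, with probability $1-O(m^{-1/2})$,

$$\max_i\|P_i-Q_i\|_*\le m^{-1/4}. \tag{6}$$

### 2.3 Generic Proportions

Some condition on $\pi$ is needed for consistency. Suppose $\pi_U=\pi_V$ for two different sets of labels. Give the classes in $U$ one density and all other classes a second density. Doing the same with $V$ produces identical set distributions.

**Definition 1 (Generic Proportions)** *The matrix $\pi$ is generic if*

*(a) $\pi_U$ and $\pi_V$ are linearly independent for all distinct nonempty $U,V$, and*

*(b) $\pi_U\notin\operatorname{span}(\pi_V,\pi_{V'})$ whenever $U$ is nonempty and disjoint from $V\cup V'$.*

Both conditions hold if $\pi$ is injective on the span of any three indicator vectors, and neither is affected by rescaling rows. So for $n\ge3$ almost every matrix of proportions is generic, whatever $K$ is. Generic matrices form an open set. For $n\ge3$ and $K\ge4$ this set includes matrices with $s=0$.

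## 3 Convergence Bounds

Write $\mathcal R_m(\pi)=\inf_{\hat\mu}\sup_{\mathcal M}\mathbf E\|\hat\mu-\mu_{xy}\|$, where the infimum is over all estimators.

**Theorem 2 (Minimax Rate)** *Fix $n,K,d,B,p_0$ and a smooth or rough kernel. Put*

$$\delta_m(\pi)=\min\{1/(s\sqrt m),\ \epsilon_m\}.$$

*The following hold for all sufficiently large $m$.*

*(i) $\mathcal R_m(\pi)\ge c\,\delta_m(\pi)$ for every $\pi$.*

*(ii) If the kernel is rough, $\mathcal R_m(\pi)\le C\delta_m(\pi)$ for every $\pi$.*

*(iii) If the kernel is smooth and $\Pi$ is a fixed compact set of generic matrices, $\mathcal R_m(\pi)\le C\delta_m(\pi)$ for every $\pi\in\Pi$.*

*The constants and the threshold for $m$ depend only on the fixed quantities.*

Part (ii) follows from (4) and $\|\mu_{xy}\|\le1$. We prove (i) first. We then develop the tools for (iii), and finally combine them into a stability bound.

### 3.1 Lower Bounds

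Class densities of the form $1+v_yw(x)$ are hard to detect when $\pi v$ is small. The question is how large $w$ can be if their logarithms must lie very close to the ball of radius $B$ in $\mathcal H$.

**Lemma 3** *For large $m$ there is a function $w$ with $\int_{\mathcal X}w=0$ and*

$$\sup_{\mathcal X}|w|\le\min\{C\epsilon_m,\tfrac12\},\qquad \int_{\mathcal X}|w|\ge c\epsilon_m,\qquad \Big\|\int_{\mathcal X}w\psi\Big\|\ge c\epsilon_m.$$

*Moreover, for each $t\in[-1,1]$ there is $f^t$ with $\|f^t\|_{\mathcal H}\le B$ and $|f^t-\log(1+tw)|\le m^{-2}$ on $\mathcal X$.*

**Proof** Let $\chi(x)=\prod_l\sin(x_l)/x_l$. For a small constant $\kappa\le1/2$, put

$$w(x)=\kappa\,\Omega^{d/2}\sin(\Omega x_1)\chi(\Omega x).$$

This function is odd, has spectrum in $[-2\Omega,2\Omega]^d$, and satisfies $\|w\|_{L^2}\le C\kappa$. Since $\hat k>0$, every nonzero signed measure on $\mathcal X$ has a nonzero mean embedding.

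For a rough kernel take $\Omega=1$. By (2), $\|w^j\|_{\mathcal H}\le C\kappa^je^{Cj}$. For small $\kappa$, the power series of $\log(1+tw)$ thus converges in $\mathcal H$ to a function of norm at most $B$. This settles the rough case.

For a smooth kernel take

$$R=C_0R_m,\qquad T=R^\sigma,\qquad \Omega=\frac{\log R}{8R},$$

with $C_0$ chosen last. On $\mathcal X$ we have $w=\kappa\Omega^{1+d/2}(x_1+o(1))$, which gives the three displayed bounds. If $|\operatorname{Im}z_l|\le R$ for all $l$, then

$$|w(z)|\le\Omega^{d/2}e^{2d\Omega R}\le R^{-1/5}. \tag{7}$$

Write $\log(1+tw)=u+h$, where $u$ consists of the first $J=\lfloor aT/\log R\rfloor$ terms of the power series and $a>0$ is a small constant.

*The first terms.* Since $(\sigma-1)(\gamma-1)=1$, for $j\le J$ we have

$$(j\Omega)^\gamma\le j\Omega(J\Omega)^{\gamma-1}\le a^{\gamma-1}j\log R.$$

For small $a$, (2) and (7) give

$$\|w^j\|_{\mathcal H}\le CR^{-(j-1)/5+j/20}\le CR^{-j/20}\qquad(2\le j\le J).$$

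Also $\|w\|_{\mathcal H}\le C\kappa$. Hence $\|u\|_{\mathcal H}\le B/2$ for small $\kappa$ and large $m$.

*The remainder.* By (7), $|h|\le2e^{-aT/5}$ on the polydisc of radius $R$. Substitute $\zeta_l=\sin(z_l/R)$. On the polydisc $|\zeta_l|\le1/2$ we have $|z_l|\le R$ and $|\chi(z/R)|\ge2^{-d}$. There $h(z)/\chi(z/R)$ is holomorphic in $\zeta$, and its Taylor coefficients of degree $j$ are at most $Ce^{-aT/5}2^j$.

Let $H$ be its Taylor polynomial of total degree $N=\lfloor bT\rfloor$, and put

$$\tilde h(x)=\chi(x/R)\,H\big(\sin(x_1/R),\dots,\sin(x_d/R)\big).$$

This function is real, with spectrum in $[-(N+1)/R,(N+1)/R]^d$. Since $(\sigma-1)\gamma=\sigma$, (2) yields

$$\|\tilde h\|_{\mathcal H}\le CR^{d/2}(N+1)^d2^N\exp(Cb^\gamma T-aT/5).$$

This tends to zero if the constant $b>0$ is small enough.

On $\mathcal X$ we have $|\zeta_l|\le1/R$, so

$$|h-\tilde h|\le\sum_{j>N}(j+1)^d(2/R)^j\le R^{-N/2}.$$

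Finally, $T\log R\ge C_0^\sigma(\log m)/(2\sigma)$ for large $m$. A large $C_0$ makes the error at most $m^{-2}$, and $f^t=u+\tilde h$ is as required. ■

We use the two-point method in the following form (Tsybakov, 2009, Chapter 2). Suppose two data distributions have Kullback–Leibler divergence at most $C$, and every decision has losses under the two that sum to at least $\delta$. Then the minimax risk is at least $\delta e^{-C}/4$.

**Proof of Theorem 2(i)** Choose $v$ with $\|v\|_\infty=1$ and $\|\pi v\|\le\sqrt K s$. Let $t=\delta_m(\pi)/\epsilon_m\le1$. Define two members $P^\pm$ of $\mathcal M$ by $\nu=1$ and $f_y=f^{\pm tv_y}$. Their class densities are

$$p^\pm(x|y)=1\pm tv_yw(x)+O(m^{-2}). \tag{8}$$

Their set densities are therefore $1+O(s\delta_m+m^{-2})=1+O(m^{-1/2})$. The divergence per observation is $O(1/m)$, so that of the whole sample is $O(1)$.

Considering a class with $|v_y|=1$, the two mean operators differ by at least $cp_0t\epsilon_m-O(m^{-2})$. Since $s\le\sqrt n$, we have $\delta_m\ge cm^{-1/2}$, so this difference is at least $c\delta_m$. ■

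### 3.2 Sums of Exponentials

Borel (1897) showed that exponentials of entire functions are linearly independent unless two exponents differ by a constant. We need a version for sums that are only known to be small, and only on a small disc.

In this subsection all objects are sequences, with the index suppressed, and all functions are entire in one variable. Limits, inequalities, $O$ and $o$ are understood along a fixed free ultrafilter. Thus bounded sequences converge, and each inequality either holds or fails.

Besides the three circles and Borel–Carathéodory theorems, we use Cartan's minimum modulus theorem (Levin, 1996, Lecture 11, Theorem 4). It states that if $A(0)=1$ and $0<\eta<1$, then $\log|A|\ge-C_\eta\log M_{2e\rho}(A)$ on $|z|\le\rho$, outside discs whose radii sum to at most $\eta\rho$.

Suppose $\lambda\to\infty$ and $L/\log\lambda\to\infty$. Call a function $A$

- *moderate* if $M_{\lambda^\theta}(A)\le e^{o(L)}$ for some constant $\theta>0$;
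- *tame* if $M_{\lambda^\theta}(A)=o(L)$ for some constant $\theta>0$;
- *negligible* if $M_{\lambda^{-a}}(A)\le e^{-cL}$ for some constants $a,c>0$.

Each class is a vector space. Moderate functions are closed under products and derivatives. Negligible functions are closed under derivatives, and under multiplication by functions bounded by $e^{o(L)}$ on the unit disc.

**Lemma 4** *Let $N$ be fixed. For $j\le N$ let $A_j$ and $h_j$ be moderate, with $M_1(h_j)=o(L)$. Assume that no $h_i-h_j$ with $i\ne j$ is tame. If $\sum_jA_je^{h_j}$ is negligible, then so is every $A_j$.*

**Proof** We use induction on $N$, the case $N=1$ being clear. If some $A_j$ is negligible, drop its term and apply the induction hypothesis. Suppose then that none is.

The operator $A_N\frac{d}{dz}-(A_N'+A_Nh_N')$ annihilates the last term, preserves negligibility, and leaves moderate coefficients on the other terms. Put $h=h_1-h_N$. By induction, the new first coefficient

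$$W=A_NA_1'-A_N'A_1+A_1A_Nh'$$

is negligible. Choose one $\theta$ witnessing that $A_1$, $A_N$ and $W$ are moderate, and put $\rho=\lambda^{\theta/2}$. Three circles gives $M_\rho(W)\le e^{-cL}$.

Since $A_1$ and $A_N$ are not negligible, each has modulus at least $e^{-o(L)}$ at some point of the unit disc. Normalize each at that point and apply Cartan's theorem there, with radius $2\rho$ and $\eta=1/20$. The exceptional discs have total diameter at most $2\rho/5$. Hence some circle $|z|=r\in[\rho/2,\rho]$ avoids them. On this circle, $\log|A_1|$ and $\log|A_N|$ are $o(L)$ in absolute value.

On the same circle,

$$\frac{A_1'}{A_1}-\frac{A_N'}{A_N}+h'=\frac W{A_1A_N}=O(e^{-cL}).$$

Integrating along arcs shows that $\log|A_1|-\log|A_N|+\operatorname{Re}h$ varies by $o(1)$. Thus $\operatorname{Re}h$ varies by $o(L)$, and its mean is $\operatorname{Re}h(0)$. Since $h(0)=o(L)$, Borel–Carathéodory gives $M_{r/2}(h)=o(L)$. So $h$ is tame, a contradiction. ■

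One application of this lemma loses a power of the radius. Repeating it at successive scales reduces the loss to a constant factor, which the sharp rate requires.

Let $R,T\to\infty$. Call $h$ *slow* if $M_{cR}(h)=O(T)$ for some constant $c>0$. Slow functions form a vector space.

**Theorem 5 (Quantitative Borel Theorem)** *Let $N$ be fixed. For $j\le N$ assume $c_j=O(1)$, $M_1(h_j)=O(1)$ and $M_R(h_j)\le e^{O(T)}$. Suppose that*

$$M_1\Big(\sum_jc_je^{h_j}\Big)\le R^{-cT}.$$

*Group together indices $i,j$ for which $h_i-h_j$ is slow. Then $\sum_{j\in I}c_je^{h_j(0)}\to0$ for every group $I$.*

**Proof** For any nonempty set $I$ of indices, put

$$E_I=\sum_{j\in I}c_je^{h_j-h_{\min I}},\qquad r_I=\max\{r\le R:\ M_r(h_i-h_j)\le T\text{ for all }i,j\in I\}.$$

Call $I$ *good* if $M_\rho(E_I)\le(\rho/R)^{cT}$ for some constant $c>0$ and some $0<\rho\le r_I$ with $\rho=o(R)$. The full set is good, with $\rho=1$. Every good set has $E_I(0)\to0$.

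We show that a good set with $r_I=o(R)$ splits into at least two good sets. Repeated splitting then ends with good sets satisfying $r_I\ge cR$. Each of these lies within one group, which proves the theorem.

So let $I$ be good, with $r=r_I=o(R)$. Put $\lambda=R/r$ and $L=T\log\lambda$. We claim that

$$M_{r/\lambda}(E_I)\le e^{-cL}. \tag{9}$$

If $r/\lambda\le\rho$, this follows from $\rho/R\le1/\lambda$. Otherwise apply three circles with radii $\rho<r/\lambda<r$:

$$\log M_{r/\lambda}(E_I)\le-\frac{\log\lambda}{\log(r/\rho)}\,cT\log(R/\rho)+O(T)\le-cL+o(L).$$

Now rescale the variable so that $r$ becomes $1$. By (9), $E_I$ is negligible. All differences $h_i-h_j$ within $I$ are moderate, and are bounded by $T=o(L)$ on the unit disc. Partition $I$ into classes $J$ according to whether these differences are tame.

By maximality of $r$, some difference $h$ has $M_1(h)=T$. The Schwarz lemma gives

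$$M_{\lambda^\theta}(h-h(0))\ge\lambda^\theta(T-O(1))$$

for every $\theta>0$. So $h$ is not tame, and there are at least two classes.

Each $E_J$ is moderate, and $E_I=\sum_JE_Je^{h_{\min J}-h_{\min I}}$. By Lemma 4, each $E_J$ is negligible. In the original variable this says $M_{\rho'}(E_J)\le\lambda^{-cT}$ for some $\rho'=r\lambda^{-a}\le r_J$. Since $\rho'/R=\lambda^{-a-1}$, the set $J$ is good. ■

### 3.3 Stability Bounds

Two more facts are needed. The first is the only place where genericity enters.

**Lemma 6** *Let $\pi$ be generic. Let $\alpha_y,\beta_y$ belong to a real vector space, and let $a_y,b_y>0$. Assume that $a_y=a_z$ whenever $\alpha_y=\alpha_z$, and $b_y=b_z$ whenever $\beta_y=\beta_z$. If*

$$\sum_{y,z:\ \alpha_y+\beta_z=\xi}a_yb_z\,\pi_y\wedge\pi_z=0\quad\text{for every }\xi, \tag{10}$$

*then $\beta_y-\alpha_y$ does not depend on $y$.*

**Proof** Order the span of the $\alpha_y,\beta_y$ lexicographically in some basis. Form the formal sums $F=\sum a_y\pi_yt^{\alpha_y}$ and $G=\sum b_y\pi_yt^{\beta_y}$, so that (10) reads $F\wedge G=0$. In each sum the coefficients are positive multiples of vectors $\pi_U$, where $U$ runs over a partition of the labels.

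Shift exponents and rescale so that the lowest terms of $F$ and $G$ are $\pi_Ut^0$ and $\pi_{U'}t^0$. Then $\pi_U\wedge\pi_{U'}=0$, so $U=U'$ by (a).

Suppose $G\ne F$. The lowest coefficient of $G-F$ is a nonzero vector in $\operatorname{span}(\pi_V,\pi_{V'})$, where $V,V'$ are possibly empty and disjoint from $U$. Since $F\wedge(G-F)=0$, this vector is parallel to $\pi_U$, contradicting (b).

Hence $F=G$. By (a), every label has the same shifted exponent in both sums. ■

The second fact accounts for the exponent $1+d/2$.

**Lemma 7** *Let $h$ be entire and real on $\mathbb R$, and let $\rho\ge2$ and $a>0$. If $M_{2\rho}(h)\le\rho^a$ and $\int_{\mathbb R}h(t)^2|t|^{d-1}dt\le1$, then*

$$|h'(0)|\le C_{a,d}\,(\log\rho/\rho)^{1+d/2}.$$

**Proof** The Taylor polynomial $H$ of degree $N=\lceil(a+d)\log_2\rho\rceil$ is within $\rho^{-d}$ of $h$ on $[-\rho,\rho]$. Put $\tau(\theta)=H(\rho\sin\theta)\cos\theta$, a trigonometric polynomial of degree at most $N+1$. A change of variables gives

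$$\int_0^{2\pi}\tau(\theta)^2|\sin\theta|^{d-1}d\theta\le C\rho^{-d}.$$

Bernstein's inequality states that $\|\tau'\|_\infty\le(N+1)\|\tau\|_\infty$. So $|\tau|\ge\|\tau\|_\infty/2$ on an arc of length $1/(N+1)$. The integral of $|\sin\theta|^{d-1}$ over any such arc is at least $cN^{-d}$. Therefore $\|\tau\|_\infty\le C(N/\rho)^{d/2}$. Applying Bernstein's inequality to $\tau'(0)=\rho h'(0)$ finishes the proof. ■

**Theorem 8 (Stability)** *Let the kernel be smooth and let $\Pi$ be a compact set of generic matrices. For large $m$, if $\pi\in\Pi$ and $P,Q\in\mathcal M$ satisfy (6), then*

$$\sup_{x\in\mathcal X,\,y}|p(y|x)-q(y|x)|+\|\mu_{xy}(P)-\mu_{xy}(Q)\|\le C\epsilon_m.$$

**Proof** Let $(\nu,f_y)$ and $(\tilde\nu,g_y)$ be the parameters of $P$ and $Q$. By (3), the functions $\bar f_y,\bar g_y$ and their derivatives are uniformly bounded on every fixed polydisc.

*Removing the base densities.* Put $F=\sum_y\pi_ye^{\bar f_y}$ and $G=\sum_y\pi_ye^{\bar g_y}$. The set densities are $\nu F_i$ and $\tilde\nu G_i$. For a minor $W=F_iG_j-F_jG_i$ we have

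$$\int_{\mathcal X}W^2\nu=\int WG_j\,d(P_i-Q_i)-\int WG_i\,d(P_j-Q_j).$$

By (5) and (6), this is $O(m^{-1/4})$. Since $\nu\ge1/2$ and $W$ is uniformly Lipschitz, $|W|\le Cm^{-c}$ on $\mathcal X$. Also $W$ is uniformly bounded on the polydisc of radius $3$. Applying the two constants theorem in each variable in turn gives

$$\Big|\sum_{y,z}(\pi_y\wedge\pi_z)\,e^{\bar f_y+\bar g_z}\Big|\le Cm^{-c}\quad\text{on the polydisc of radius }2. \tag{11}$$

*Bounding gradients.* Let $D_{yz}=(g_y-f_y)-(g_z-f_z)$. We claim that

$$\sup_{\mathcal X}|\nabla D_{yz}|\le C\epsilon_m. \tag{12}$$

Otherwise there is a sequence of instances with $m\to\infty$, a function $D=D_{yz}$, and points $x\in\mathcal X$ with $|\nabla D(x)|/\epsilon_m\to\infty$. Take limits as in Section 3.2. The matrices converge to a generic matrix, and the points converge to some $x_\infty$. By Montel's theorem, $\bar f_y$ and $\bar g_y$ converge locally uniformly.

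Consider those limits of $\bar f_y-\bar f_z$ and $\bar g_y-\bar g_z$, over all pairs of labels, that are nonconstant. The unit directions in which one of them is constant on the line through $x_\infty$ form a closed null set. Indeed, for each function they lie in the zero set of a nonzero homogeneous Taylor term. Fix a compact set of directions that avoids them and has normalized measure at least $3/4$.

For each instance choose $u$ in this compact set such that

$$|\langle\nabla D(x),u\rangle|\ge c|\nabla D(x)|,\qquad \int_{\mathbb R}D(x+tu)^2|t|^{d-1}dt\le C. \tag{13}$$

This is possible because, for suitable constants, each condition fails on at most a quarter of the sphere. For the second condition, use polar coordinates, (3) and Markov's inequality.

Restrict all functions to the line $t\mapsto x+tu$, and set $R=R_m$ and $T=R^\sigma$. Then $T\log R\le\log m$. By (3) and (11), Theorem 5 applies to each entry of the sum in (11).

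Let $\alpha_y,\beta_y$ be the classes of the restrictions of $\bar f_y,\bar g_y$ modulo slow functions. Put $a_y=\lim e^{\bar f_y(x)}$ and $b_y=\lim e^{\bar g_y(x)}$. The conclusion of Theorem 5 is exactly (10) for the limiting matrix.

To check the remaining hypothesis of Lemma 6, suppose $\alpha_y=\alpha_z$. By Cauchy's estimates, the Taylor coefficients of order above $\sigma$ of the restricted difference $\bar f_y-\bar f_z$ tend to zero. Its limit is thus a polynomial. It is bounded on the real line, so it is constant. By the choice of directions, the limit of $\bar f_y-\bar f_z$ is constant on all of $\mathbb R^d$.

Since $\int\nu e^{\bar f_y}=\int\nu e^{\bar f_z}$, each difference $\bar f_y-\bar f_z$ vanishes somewhere in $\mathcal X$. The constant is therefore zero, and $a_y=a_z$. The same argument applies to the $b_y$.

Lemma 6 now shows that the restriction of $D$ is slow. Apply Lemma 7 to a constant multiple of it, with $\rho$ a small constant multiple of $R$ and $a=\sigma+1$. With (13), this gives $|\nabla D(x)|=O(\epsilon_m)$, a contradiction. So (12) holds.

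*Recovering the offsets.* By (12), there are constants $\kappa_y$ with maximum $0$ such that

$$q(y|x)=\frac{p(y|x)e^{\kappa_y}}{\sum_zp(z|x)e^{\kappa_z}}+O(\epsilon_m). \tag{14}$$

Take $y$ with $\kappa_y=0$. Using $1/Z-1\ge1-Z$ for the denominator $Z$, we get

$$q(y|x)-p(y|x)\ge p(y|x)\sum_zp(z|x)(1-e^{\kappa_z})-C\epsilon_m.$$

Both models have the same label proportions, so $\int q(y|x)\,dQ_1=\int p(y|x)\,dP_1$. By (5) and (6), the left side therefore has integral $O(m^{-1/4})$ under $P_1$. All class probabilities are at least $p_0e^{-4B}$. It follows that $1-e^{\kappa_z}=O(\epsilon_m)$ for every $z$, and (14) gives the bound on the probabilities.

Finally, for every label $y$ and every $h$ with $\|h\|_{\mathcal H}\le1$,

$$\Big|\int h\,p(y|x)\,dP_1-\int h\,q(y|x)\,dQ_1\Big|\le C\epsilon_m+\Big|\int h\,q(y|x)\,d(P_1-Q_1)\Big|.$$

The last term is $O(m^{-1/4})$ by (3), (5) and (6). Taking the supremum over $h$ bounds the difference of the mean operators. ■

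**Proof of Theorem 2(iii)** If $1/(s\sqrt m)\le\epsilon_m$, use (4). Otherwise use Algorithm 1. By Theorem 8 its error is $O(\epsilon_m)$ when (6) holds. On the complementary event, which has probability $O(m^{-1/2})$, the error is at most $2$. ■

## 4 Extensions

When $s=0$, the same rate governs prediction of the labels.

**Corollary 9** *Let the kernel be smooth, and fix a generic $\pi$ with $s=0$. The minimax error over $\mathcal M$ for estimating $p(y|x)$ has order $\epsilon_m$ in every norm $L^r(\mathcal X)$, $1\le r\le\infty$. If $p(y)=1/K$ for all $y$, the minimax excess classification error on the test distribution also has order $\epsilon_m$.*

**Proof** The upper bounds follow from Theorem 8, using Algorithm 1 and its plug-in classifier.

For the lower bounds use (8), with $t=1$ and $\pi v=0$. Then

$$p^\pm(y|x)=p(y)(1\pm v_yw(x))+O(m^{-2}),$$

and these are $c\epsilon_m$ apart in $L^1$. For uniform $p(y)$, the two excess errors of any classifier sum to at least

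$$K^{-1}\big(\max_yv_y-\min_yv_y\big)\int_{\mathcal X}|w|-O(m^{-2}).$$

Since $\sum_yv_y=0$ and $\|v\|_\infty=1$, this is at least $c\epsilon_m$. The two-point method gives both claims. ■

## 5 Related Work and Alternatives

**Linear Inversion** The problem and the bound (4) are due to Quadrianto et al. (2008). Patrini et al. (2014) develop the mean operator approach further. Lu et al. (2019) and Tang et al. (2022) rewrite the risk in terms of unlabeled sets, assuming proportions of full column rank. These results do not cover $s=0$.

**Minimax Bounds** Tolstikhin et al. (2017) prove that $m^{-1/2}$ is optimal for a single kernel mean. The term $1/(s\sqrt m)$ in our lower bound is the expected analogue. Fan et al. (2026) obtain polynomial rates for demixing smooth densities, and Oliveira & Saporito (2026) give lower bounds for class coverage from label proportions. The new part of Theorem 2 is the threshold $\epsilon_m$, with matching bounds on both sides.

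**Exponential Tilts** With finite-dimensional $f_y$, model (1) is the exponential tilt mixture of Anderson (1979); see also Zou et al. (2002). Clearing denominators and comparing exponents is a standard route to identifiability for softmax models with linear scores (Jiang & Tanner, 1999), and Lemma 6 is in that tradition. Our exponents range over an infinite-dimensional ball and may be arbitrarily close to one another.

**Value Distribution** Eliminating exponentials by differentiation, as in Lemma 4, goes back to Borel (1897). Cartan (1928) and Eremenko et al. (2026) study the grouping of terms in sums of zero-free functions that vanish identically on a disc. Theorem 5 has a conclusion of that kind. It assumes instead a growth bound, together with approximate vanishing on a much smaller disc.

## 6 Conclusion

We determined how much a correctly specified kernel exponential family can add to linear inversion of label proportions. For rough kernels it adds nothing to the worst-case rate. For smooth kernels and generic proportions it caps the error at order $\epsilon_m$, and no estimator achieves a lower cap.

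The rates are worst-case, and the hard instances have nearly identical classes. The upper bound for smooth kernels does not cover two sets with more than two classes, or other nongeneric proportions. We also make no claim that Algorithm 1 can be implemented efficiently.
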